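# Lova Without the Maximum: Tight Scale-Free Regret for Memoryless Denominators

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer Lova stores one momentum buffer and divides it by a function of that buffer and the current gradient. Its $\mathcal O(\sqrt T)$ regret bound, however, concerns a variant that also stores a running maximum. We determine the cost of deleting this second buffer. The setting is adversarial online convex optimization on a box. The updates are deterministic and coordinate-wise, use predetermined schedules and no weight decay, and do not know the gradient scale. Lova itself then has linear worst-case regret under every learning rate and momentum schedule. Over all memoryless denominators and all schedules, the optimal regret is $\Theta(T/\ln T)$. The obstruction turns out to be the momentum in the numerator. We give a scale-invariant update with the same single buffer that sometimes steps against the momentum and attains the optimal $\mathcal O(\sqrt T)$ regret.

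## 1 Introduction

Several recent optimizers save memory by discarding the second-moment buffer of Adam. Among them, Lova (Anonymous, 2027) uses the update

$$\mathbf m_t=\beta_{1,t}\mathbf m_{t-1}+(1-\beta_{1,t})\mathbf g_t,\qquad \mathbf v_t^2=\beta_2\mathbf m_t^2+(1-\beta_2)(\mathbf g_t-\mathbf m_t)^2,\qquad \boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta_t\frac{\mathbf m_t}{\mathbf v_t+\epsilon}.\tag{1}$$

The denominator is *memoryless*, since it is recomputed from $(\mathbf m_t,\mathbf g_t)$ in every round.

The convex guarantee for Lova (Anonymous, 2027, Theorem 4.1) is a regret bound of order $(G+\epsilon)\sqrt T$, where the gradient bound $G$ is not needed for tuning. To obtain it, the authors replace $\mathbf v_t$ by its running maximum. They observe that this gives up the memory saving, and their analysis without the maximum concerns only stationary points of smooth objectives. Can the regret bound survive without the maximum, perhaps with a better schedule or a better denominator?

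We answer this question up to absolute constants. In the model of Section 3, and in units of gradient scale times box width, our results are the following.

- **Lova has regret $\Theta(T)$** for every fixed $\beta_2\in(0,1]$ and all schedules $\eta_t,\beta_{1,t}$.
- **The best memoryless denominator has regret $\Theta(T/\ln T)$.** The lower bound allows any momentum schedule and any time-dependent denominator, with no continuity or homogeneity assumption.
- **The same buffer suffices for regret $\Theta(\sqrt T)$** once the step may oppose the momentum. For constant or polynomial schedules with momentum window $n\le T$, the optimal rates of the two classes are $T/\ln(en)$ and $T/\sqrt n$.
- **Two costs remain.** Consider scale-invariant updates whose momentum weights recent gradients at least as much as old ones. With steps of size $\mathcal O(1/\sqrt t)$, their optimal regret is $\Theta(T^{3/4})$. With unrestricted steps, the best of them loses a factor $\Theta(T^{1/4})$ against the data-dependent bound of AdaGrad.

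Section 2 compares these results with earlier work. Section 3 sets up the model and the algorithms, and Section 4 states the theorems. The proofs are in the appendix.

## 2 Related Works

**Connection to counterexamples for adaptive methods.** Reddi et al. (2018) showed that Adam can have linear regret and introduced the running maximum as a repair. Alacaoglu et al. (2020) analyzed that repair with constant momentum. Closest to our lower bounds, Heilman & Mohanty (2026) prove linear regret for Adam and several relatives with arbitrary constant decay parameters and slowly varying learning rates. Their gradients stay bounded for each fixed $\epsilon$, whereas we study guarantees that are uniform in $G/\epsilon$.

Convex counterexamples are also known for signSGD (Karimireddy et al., 2019) and Muon (Parshakova et al., 2026). Crawshaw & Liu (2025) treat a whole class of methods, those whose step size depends on the current gradient, in a nonconvex setting. We optimize over both the denominator and the momentum schedule. At this generality a linear lower bound is false.

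**Connection to scale-free online learning.** AdaGrad (Duchi et al., 2011) and the algorithms of Orabona & Pál (2018) achieve optimal regret without knowing $G$ by accumulating squared gradients. AdaGrad without momentum also uses only one buffer, so our question concerns what a *first moment* can do. To our knowledge, Algorithm 1 is the first scale-invariant method with optimal worst-case regret whose step depends only on time, the momentum and the current gradient.

Two ingredients have classical sources. Random signs are the standard route to $\sqrt T$ lower bounds. The harmonic sum behind our $\ln T$ resembles the one in one-way trading (El-Yaniv et al., 2001).

## 3 Methodology

**Assumption 3.1** (Online convex losses). The feasible set is $\Theta=[0,D]^d$, and $\boldsymbol\theta_1\in\Theta$ is fixed. In round $t$ the optimizer plays $\boldsymbol\theta_t$ and receives a subgradient $\mathbf g_t$ of an arbitrary convex loss $f_t$ at that point. Its regret is $R_T=\sup_{\mathbf u\in\Theta}\sum_{t\le T}[f_t(\boldsymbol\theta_t)-f_t(\mathbf u)]$.

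**Definition 3.2** (Memoryless rule). A *rule* consists of predetermined numbers $\beta_{1,t}\in[0,1)$ and functions $\phi_t:\mathbb R^2\to[-1,1]$, all of which may depend on $T$ and $D$. In each coordinate it sets $m_0=0$ and

$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad \theta_{t+1}=\Pi_{[0,D]}\big(\theta_t-D\,\phi_t(m_t,g_t)\big).$$

The rule is *aligned* if $m\,\phi_t(m,g)\ge0$ always. It is *scale-invariant* if $\phi_t(cm,cg)=\phi_t(m,g)$ for all $c>0$.

Clipping $\phi_t$ to $[-1,1]$ does not change the projected iterates, so we leave it implicit. Every update $\eta_tm_t/v_t(m_t,g_t)$ with $\eta_t\ge0$ and a positive denominator is aligned. This covers Lova, SIGNUM (Bernstein et al., 2018) and AdamS with $\beta_1>0$ (Zhang et al., 2025). We take the step to be zero when it has the form $0/0$.

**Definition 3.3** (Regret coefficient). For $d=1$, let $R_T(G)$ be the supremum of $R_T$ over losses with $|g_t|\le G$. Define

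$$\rho_T=\limsup_{G\to\infty}\frac{R_T(G)}{GD}.$$

Any guarantee $R_T\le\rho\,GD+B$ with $\rho$ and $B$ independent of $G$ must have $\rho\ge\rho_T$. The guarantee for Lova with the maximum has this form. Conversely, a scale-invariant rule satisfies $R_T\le\rho_TD\sum_{i=1}^d\max_t|g_{t,i}|$ in every dimension, by convexity. It is essential that the rule is fixed before $G$, since gradient descent tuned to a known $G$ has regret $\mathcal O(GD\sqrt T)$.

We measure momentum by its window,

$$n_t=\frac1{1-\beta_{1,t}},\qquad n=\min\Big\{T,\ \max_{t\le T}n_t\Big\}.$$

A schedule is *standard* if $n_t$ is a constant in $(1,T]$, or if $n_t=t^\tau$ with $\tau\in(0,1]$. For $n_t=t$, the buffer is the average of all past gradients.

### 3.1 An Empty Buffer Forgets the Scale

Take $d=D=1$. By Tychonoff's theorem, the functions $(t,m,g)\mapsto\phi_t(km,kg)$, $k\in\mathbb N$, have a cluster point $\phi^*$ in the topology of pointwise convergence. We fix one and call it the *limit rule*. It is aligned if $\phi$ is aligned, and it equals $\phi$ if $\phi$ is scale-invariant.

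An *excursion* is an interval of rounds just before which the buffer is zero. Its *local regret* is

$$r(I)=\max_{u\in[0,1]}\sum_{t\in I}g_t(\theta_t-u).$$

**Lemma 3.4.** *Run $\phi^*$ on a sequence $g\in[-1,1]^T$, and suppose that $[T]$ is partitioned into excursions. Then the original rule satisfies*

$$\rho_T\ge\frac12\sum_I\max\{r(I),0\}.$$

*Remark 3.5.* A memoryless rule must therefore compete with a separate comparator on every excursion. The adversary can shrink the excursions on which the rule does well while leaving its trajectory almost unchanged. A running maximum would detect this change of scale.

### 3.2 Algorithm

Our aligned rule is

$$\phi_t(m,g)=\frac{\gamma_t|g|}{n_t\,m},\qquad \gamma_t=\frac4{\ln(en_t)},\qquad \phi_t(0,g)=0.\tag{2}$$

Lova slows down when $|g|$ dominates $|m|$, whereas (2) speeds up. When the buffer is nearly empty, a move is cheap to reverse.

Our second rule moves in the descent direction of the current gradient and uses the buffer to choose the step length. Write $\operatorname{clip}(x,a,b)=\min\{\max\{x,a\},b\}$.

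> **Algorithm 1** Asymmetrically clipped update (one coordinate)
>
> **Input:** windows $n_t$, and caps $0<\mu_t\le\kappa\le1$. The default caps are $\mu_t=n_t^{-1/2}$ and $\kappa=1$.
>
> **Initialize:** $m_0\leftarrow0$
>
> **for** $t=1$ to $T$ **do**
>
> 1. $m_t\leftarrow(1-1/n_t)\,m_{t-1}+g_t/n_t$
> 2. $\zeta_t\leftarrow g_t/(n_tm_t)$, or $\zeta_t\leftarrow0$ if $m_t=0$
> 3. $\theta_{t+1}\leftarrow\Pi_{[0,D]}\big(\theta_t-D\operatorname{sign}(m_t)\operatorname{clip}(\zeta_t,-\kappa,\mu_t)\big)$
>
> **end for**

For $n_t=t$ and the default caps, the step is $Dg_t/|g_1+\dots+g_t|$. Its length is capped at $D/\sqrt t$ when the gradient agrees with the momentum, and only at $D$ when they disagree. The iterate thus advances slowly and retreats quickly. Only retreats that undo earlier advances need to be charged, so the small cap controls the error of both kinds of step.

## 4 Convergence Analysis

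All results are under Assumption 3.1. The lower bounds use one-dimensional linear losses, chosen for the given rule and horizon. We first show that tuning cannot repair Lova.

**Theorem 4.1** (Lova). *For all $\beta_2\in(0,1]$, $\epsilon\ge0$, $\eta_t\ge0$ and $\beta_{1,t}\in[0,1)$, the update (1) with projection onto $\Theta$ satisfies*

$$\rho_T\ge\frac{\sqrt{\beta_2}}{384}\,T.$$

Changing the denominator gains a logarithm and no more.

**Theorem 4.2** (Memoryless denominators). *Every aligned rule, with any momentum schedule, satisfies*

$$\rho_T\ge\frac{T}{68\ln(en)}.$$

*For every standard schedule, the scale-invariant aligned rule (2) satisfies $\rho_T\le28\,T/\ln(en)$. In particular, the infimum of $\rho_T$ over aligned rules is $\Theta(T/\ln T)$.*

Dropping alignment restores the optimal rate.

**Theorem 4.3** (Unrestricted direction). *For every standard schedule, every rule satisfies $\rho_T\ge T/(528\sqrt n)$, and Algorithm 1 with the default caps satisfies $\rho_T\le60\,T/\sqrt n$. With $n_t=t$ and the default caps, for all $T$ simultaneously,*

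$$R_T\le20\,D\sqrt T\,\sum_{i=1}^d\max_{t\le T}|g_{t,i}|.$$

*Remark 4.4.* To reach normalized average regret $\delta$, the best aligned rule needs $\exp(\Theta(1/\delta))$ rounds. Algorithm 1 needs $\mathcal O(\delta^{-2})$ rounds with the same buffer.

*Remark 4.5.* The last bound extends to any closed convex $K\subset\Theta$ by the reduction of Cutkosky (2020). Let $\mathbf y_t$ be the iterate on the box, and play its Euclidean projection $\boldsymbol\theta_t$ onto $K$. Let $\boldsymbol\nu_t$ be the unit vector along $\mathbf y_t-\boldsymbol\theta_t$, or zero if the points coincide. Feed the algorithm

$$\tilde{\mathbf g}_t=\mathbf g_t-\min\{0,\langle\mathbf g_t,\boldsymbol\nu_t\rangle\}\boldsymbol\nu_t.$$

Then $\|\tilde{\mathbf g}_t\|_2\le\|\mathbf g_t\|_2$. For $\mathbf u\in K$, both $\langle\tilde{\mathbf g}_t,\mathbf y_t-\boldsymbol\theta_t\rangle$ and $\langle\tilde{\mathbf g}_t-\mathbf g_t,\boldsymbol\theta_t-\mathbf u\rangle$ are nonnegative. Hence $\|\mathbf g_t\|_2\le G$ gives regret at most $20\,dGD\sqrt T$ on $K$, the order stated for Lova with the maximum.

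Algorithm 1 occasionally takes long steps, and the bound above does not improve when nonzero gradients are rare. The final theorem quantifies both limitations. Its condition $n_{t+1}\le n_t+1$ says that the buffer weights recent gradients at least as much as old ones.

**Theorem 4.6** (Remaining costs). *Consider scale-invariant rules with $n_{t+1}\le n_t+1$ for all $t$.*

*(a) Let $1/T\le\kappa\le1$. If $|\phi_t|\le\kappa$ for all $t>T/2$, then $\rho_T\ge\sqrt{T/\kappa}\,/111$. Algorithm 1 with $n_t=t$ and $\mu_t=\sqrt{\kappa/T}$ obeys this cap in every round and has $\rho_T\le14\sqrt{T/\kappa}$.*

*(b) Let $d=1$. If $R_T\le AD\big(\sum_tg_t^2\big)^{1/2}$ for all loss sequences, then $A\ge T^{1/4}/12$. Algorithm 1 with $n_t=t$ and the default caps achieves $A=13\,T^{1/4}$.*

*Remark 4.7.* The analysis of Lova rests on the inequality $\mathbf v_t^2\ge\beta_2\mathbf m_t^2$, which makes each step $\mathcal O(1/\sqrt t)$ in its convex theorem. Within the class of Theorem 4.6, keeping this property forces regret $\Omega(T^{3/4})$, even without alignment.

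## 5 Conclusion

When the gradient scale is unknown, no memoryless denominator can replace the running maximum in the regret bound for Lova. The best possible rate is $T/\ln T$. A single first-moment buffer nevertheless supports $\sqrt T$ regret if the update may retreat against it. These are worst-case results for adversarial losses, and we make no claim about empirical training performance. For rules that are not scale-invariant, our compactness argument does not quantify the range of gradient scales needed. Finding that range remains open.

## A Appendix

Throughout, $d=D=1$ and the losses are linear. This suffices for the upper bounds by convexity and summation over coordinates. We write $x_+=\max\{x,0\}$. The auxiliary results come first.

**Proof of Lemma 3.4.** Each $r(I)$ is attained at $u=0$ or $u=1$. Hence there are one $u\in\{0,1\}$ and a family $\mathcal J$ of excursions with

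$$\sum_{I\in\mathcal J}\sum_{t\in I}g_t(\theta_t-u)\ge X:=\frac12\sum_I r(I)_+.$$

Fix $\nu>0$. Infinitely many integers $k$ satisfy $|\phi_t(km_t,kg_t)-\phi_t^*(m_t,g_t)|\le\nu$ for all $t\le T$. Take two of them, $k_0<k$. Multiply the gradients by $k$ on the excursions in $\mathcal J$ and by $k_0$ elsewhere.

Each excursion starts from a zero buffer, so its buffer values are multiplied by the same factor. Projection is nonexpansive, so the iterates of $\phi$ on the new sequence stay within $T\nu$ of $\theta_t$. Therefore

$$R_T(k)\ge k(X-T^2\nu)-k_0T.$$

Divide by $k$, let $k\to\infty$ through the admissible integers, and then let $\nu\to0$. □

**Pushes and returns.** All lower bounds are constructed against $\phi^*$. We describe each excursion assuming that its first point is at least $1/2$. Otherwise we reflect the interval and negate the gradients.

A *push* feeds $g_t=1$ from a zero buffer. Let $x_1,x_2,\dots$ be the successive iterates, and let $\bar x_\ell$ be the mean of the first $\ell$. Define the *lag* $h_\ell=\bar x_\ell-x_{\ell+1}$. Since $\bar x_j-\bar x_{j+1}=h_j/(j+1)$,

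$$\bar x_\ell=x_1-\sum_{j<\ell}\frac{h_j}{j+1}.\tag{3}$$

A *return* from a buffer value $m\in(0,1]$ feeds $g_t=-\min\{1,(n_t-1)m_{t-1}\}$ until the buffer is zero or the horizon ends. Returns from negative values are symmetric. Let $Q=\sum|g_t|$ be its mass.

In every round of a return except the last, $g_t=-1$ and $m_t>0$. The return therefore takes at most $Q+1$ rounds. Also $m_t\le m_{t-1}-|g_t|/n_t$ and $Q\le T$, which give

$$Q\le |m|\max_{t\le T}n_t\qquad\text{and}\qquad Q\le n.\tag{4}$$

**Weighted regret.** For the upper bounds, take a standard schedule. It satisfies $n_{t-1}\le n_t\le n_{t-1}+1$ and $n_t>1$ for $t\ge2$, as well as $n_t\ge nt/T$ for $t\le T$. Define nondecreasing weights by $w_1=1$ and $w_t=w_{t-1}n_{t-1}/(n_t-1)$. Put

$$z_t=w_tg_t,\qquad M_t=\sum_{j\le t}z_j=w_tn_tm_t,\qquad a_t=|M_t|.$$

Then $\zeta_t=z_t/M_t$ whenever $M_t\ne0$. For $n_t=t$, all weights equal one.

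The *leader* at time $t$ is the endpoint $0$ if $M_t\ge0$, and $1$ otherwise. Let $q_t$ be its distance from $\theta_{t+1}$. Let $p_t=\operatorname{sign}(M_t)(\theta_t-\theta_{t+1})$ be the progress toward it. Summation by parts gives

$$W_t:=\max_{u\in[0,1]}\sum_{j\le t}z_j(\theta_j-u)=\sum_{j\le t}a_jp_j+a_tq_t.\tag{5}$$

**Lemma A.1.** *Let $C,c_j\ge0$. If $W_t\le\sum_{j\le t}c_jw_j+Cw_t\sqrt{n_t}$ for all $t\le T$, then $R_T\le\sum_{t\le T}c_t+3CT/\sqrt n$.*

*Proof.* Summation by parts for each fixed comparator gives

$$R_T\le\frac{W_T}{w_T}+\sum_{t<T}\Big(\frac1{w_t}-\frac1{w_{t+1}}\Big)W_t.$$

The terms $c_jw_j$ contribute exactly $\sum_tc_t$. Since $0\le1-w_t/w_{t+1}\le1/n_t$, the remaining terms contribute at most $C\big(\sqrt n+\sum_{t<T}n_t^{-1/2}\big)$. This is at most $3CT/\sqrt n$, because $n\le T$ and $n_t\ge nt/T$. □

Call round $j$ *regular* if $M_{j-1}M_j>0$. In a regular round,

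$$a_{j-1}=a_j(1-\zeta_j),\qquad p_j=q_{j-1}-q_j.$$

In any other round, $a_{j-1}+a_j=|z_j|$, and either $M_j=0$ or $\zeta_j\ge1$.

**Lemma A.2.** *Run Algorithm 1 with a standard schedule. Let $1\le s\le t$, and suppose that all rounds in $(s,t]$ are regular. There are $V_1,\dots,V_t\in[0,2]$ such that*

$$\sum_{j\le t}w_jV_j\le2\sum_{j\le t}w_j\mu_j+2w_t,\tag{6}$$

$$W_t\le2a_s+\frac3\kappa\sum_{j\le t}|z_j|V_j+2\sum_{s<j\le t}a_j(\zeta_j-\mu_j)_+.\tag{7}$$

*Proof.* Always $p_j\le\mu_j$, and $p_j\ge0$ in irregular rounds. We track the progress that has not yet been undone by setting $b_0=0$ and

$$b_j=\begin{cases}(b_{j-1}+p_j)_+,&j\text{ regular},\\ p_j,&\text{otherwise}.\end{cases}$$

Induction gives $0\le b_j\le1-q_j$.

For $j\le s$, set $V_j=|b_j-b_{j-1}|$ in regular rounds and $V_j=b_j+b_{j-1}$ otherwise. In both cases $V_j\le2\mu_j+b_{j-1}-b_j$. For $j>s$, set $V_j=|p_j|$, so that $V_j\le2\mu_j+(1-q_{j-1})-(1-q_j)$.

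For any sequence $y_j\in[0,1]$, the sum of $w_j(y_{j-1}-y_j)$ over a subinterval of $[t]$ is at most $w_t$, by summation by parts. Applying this to $b_j$ and to $1-q_j$ proves (6).

*Rounds up to $s$.* Let $H(b)=1-e^{-b}$. We claim that

$$a_jp_j-a_jH(b_j)+a_{j-1}H(b_{j-1})\le|z_j|V_j/\kappa.\tag{8}$$

In an irregular round, the left side is at most $a_jb_j+a_{j-1}b_{j-1}\le|z_j|V_j$.

In a regular round, put $\Delta=b_j-b_{j-1}\ge p_j$. The function $b-H(b)$ is convex with derivative $H(b)$. The left side of (8) is therefore at most

$$a_j\big[H(b_j)\Delta-\zeta_jH(b_{j-1})\big].\tag{9}$$

There are two cases.

- If $b_j=0$ or $\Delta\le\zeta_j$, then (9) is at most $a_j\zeta_j[H(b_j)-H(b_{j-1})]\le|z_j|V_j$.
- Otherwise $b_j>0$ and $p_j=\Delta>\zeta_j$. Then $q_j<1$, so the step was not projected at the endpoint opposite the leader. The inequality $p_j>\zeta_j$ must come from the lower clip, so $p_j=-\kappa$. Hence (9) is at most $|z_j|=|z_j|V_j/\kappa$.

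This proves (8). Summing it, and using (5) together with $H(b_s)+q_s\le1$, gives

$$W_s\le a_s+\frac1\kappa\sum_{j\le s}|z_j|V_j.\tag{10}$$

*Rounds after $s$.* Let $J(q)=e^q-1-q$. This function is convex, and $J'(q)=J(q)+q$. In a regular round, (5) gives $W_j-W_{j-1}=a_j\zeta_jq_{j-1}$. The increment of $W_j+a_jJ(q_j)$ is thus

$$a_j\big[\zeta_jJ'(q_{j-1})+J(q_j)-J(q_{j-1})\big]\le a_j\big[\zeta_jJ'(q_{j-1})-p_jJ'(q_j)\big].$$

If $q_j=0$, then $J'(q_j)=0$. If $q_j>0$, the step was not projected at the leader, so $p_j\ge\zeta_j-(\zeta_j-\mu_j)_+$. On $[0,1]$ we have $0\le J'\le e-1$ and $J''\le e$. In both cases the increment is therefore at most

$$e|z_j||p_j|+(e-1)a_j(\zeta_j-\mu_j)_+.$$

Sum over $(s,t]$, use $0\le J\le1$, and add (10). This gives (7). □

**Proof of Theorem 4.1.** The limit rule is Lova with $\epsilon=0$. It satisfies $|\phi_t^*|\le\eta_t/\sqrt{\beta_2}$. When $0<g\le m$, its denominator is at most $m$, so $\phi_t^*(m,g)\ge\min\{1,\eta_t\}$.

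Split $[T]$ into consecutive blocks, closing a block as soon as its learning rates sum to at least $\sqrt{\beta_2}/4$. The last block may be incomplete. The points played within one block differ by at most $1/4$.

Let $K=\lceil4/\sqrt{\beta_2}\rceil$. Some residue class of block indices modulo $K+1$ contains at least $T/(K+1)\ge\sqrt{\beta_2}\,T/6$ rounds. Call those rounds *marked*.

When the buffer is zero at the start of an unmarked round, feed zero. When it is zero at the start of a marked round, run the following excursion, truncated at the horizon.

1. Push until the current block ends. This takes $\ell\ge1$ rounds, and all points played are at least $1/4$.
2. Throughout the next $K$ blocks, which are unmarked, feed a constant $\iota>0$. Choose it no larger than $1/(2T)$ and no larger than the buffer after the push. The buffer stays at least $\iota$. The learning rates of $K$ complete blocks sum to at least one, so the iterate reaches $0$.
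3. Perform a return, of mass $Q$. By alignment, all points played are $0$. Set $Q=0$ if this phase is not reached.

Against $u=1/8$, the excursion has regret at least

$$\frac{\ell+Q-1/2}{8}\ge\frac{\ell+Q+1}{32}.$$

It contains at most $\ell+Q+1$ marked rounds, and these excursions cover all marked rounds. Lemma 3.4 gives $\rho_T\ge\frac1{64}\cdot\frac{\sqrt{\beta_2}\,T}{6}$. □

**Proof of Theorem 4.2.** *Lower bound.* Put $L=\lceil2n\rceil\le3n$ and $\delta=1/(4\ln(3en))$. From a zero buffer, push until the first $\ell$ at which $h_\ell\ge\delta$, or $\ell=L$, or the horizon ends. Then perform a return of mass $Q$, with $Q=0$ if no time remains. The resulting excursion $I$ has $|I|\le\ell+Q+1\le2(\ell+Q)$.

By alignment, the points played during $I$ are nonincreasing. So for every $u\in[0,1]$,

$$r(I)\ge\ell(\bar x_\ell-u)+Q(u-x_{\ell+1}).\tag{11}$$

If $h_\ell\ge\delta$, take $u=(\bar x_\ell+x_{\ell+1})/2$. This gives $r(I)\ge\delta(\ell+Q)/2\ge\delta|I|/4$.

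Otherwise $h_j<\delta$ for all $j\le\ell$, and (3) gives

$$\bar x_\ell\ge x_{\ell+1}\ge\tfrac12-\delta(1+\ln L)\ge\tfrac14.$$

In this case $Q\le\ell/2$, because either $Q=0$, or $\ell=L$ and (4) applies. Taking $u=0$ in (11) gives

$$r(I)\ge\frac{\ell-Q}4\ge\frac{\ell+Q}{12}\ge\frac{|I|}{24}\ge\frac{\delta|I|}4.$$

Repeat the construction until time $T$. Lemma 3.4 yields $\rho_T\ge\delta T/8\ge T/(68\ln(en))$.

*Upper bound.* By scale invariance, assume $|g_t|\le1$. Rule (2) has $0\le p_j\le\gamma_j|\zeta_j|$, so $a_jp_j\le\gamma_jw_j$. We claim that $a_tq_t\le2w_t\sqrt{en_t}$. It suffices to consider $q_t>0$ and $a_t>w_t$.

Let $s\in[0,t)$ be the last index with $a_s\le w_t$. Then $a_{s+1}\le2w_t$. For $s+2\le j\le t$ we have $a_{j-1}>w_t\ge|z_j|$. Hence round $j$ is regular, $a_j\le2a_{j-1}$, and

$$\ln\frac{a_j}{a_{j-1}}\le\frac{|z_j|}{a_{j-1}}\le2|\zeta_j|.$$

In these rounds the iterate moves toward one fixed leader without reaching it. No step is clipped or projected, so $p_j=\gamma_j|\zeta_j|$. As $\gamma_j$ is nonincreasing,

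$$1\ge\sum_{j=s+2}^tp_j\ge\frac{\gamma_t}2\ln\frac{a_t}{2w_t}.$$

This proves the claim. By (5) and Lemma A.1,

$$R_T\le\sum_{t\le T}\gamma_t+6\sqrt e\,\frac T{\sqrt n}.$$

Finally, $\ln(en)/\ln(en_t)\le1+\ln(T/t)$ and $\sum_{t\le T}\ln(T/t)\le T$, so $\sum_t\gamma_t\le8T/\ln(en)$. Using $\ln(en)\le2\sqrt n$ gives $R_T\le28T/\ln(en)$. □

**Proof of Theorem 4.3.** *Upper bound.* Assume $|g_t|\le1$, and for now allow any $\kappa$ and any nonincreasing $\mu_t$. Given $t$, let $s\le t$ be the last round with $M_s=0$ or $\zeta_s\ge\mu_s$. Round 1 always qualifies.

Then $a_s\le w_s/\mu_s\le w_t/\mu_t$. Every round $j\in(s,t]$ has $M_j\ne0$ and $\zeta_j<\mu_j\le1$, so it is regular. Lemma A.2 gives

$$W_t\le\frac{2w_t}{\mu_t}+\frac6\kappa\Big(\sum_{j\le t}w_j\mu_j+w_t\Big).\tag{12}$$

For the default caps, $\sum_{j\le t}w_j/\sqrt{n_j}\le2w_t\sqrt{n_t}$. This follows by induction from

$$w_{t-1}\sqrt{n_{t-1}}\le w_t\sqrt{n_t-1}\qquad\text{and}\qquad 2\sqrt{n_t-1}+n_t^{-1/2}\le2\sqrt{n_t}.$$

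Thus $W_t\le20w_t\sqrt{n_t}$, and Lemma A.1 gives $R_T\le60T/\sqrt n$. For $n_t=t$ we have directly $R_T=W_T\le20\sqrt T$.

*Lower bound.* A sum $S$ of $\ell$ independent uniform signs satisfies $\mathbb E|S|\ge\sqrt{\ell/2}$ (Szarek, 1976). When such signs are fed as gradients, $\mathbb E[g_t\theta_t]=0$. Their expected local regret is therefore $\mathbb E|S|/2\ge\sqrt{\ell/8}$.

Put $N=\lceil n\rceil\le2n$. If $T<132N$, use one excursion of $T$ random signs. Lemma 3.4 gives $\rho_T\ge\sqrt{T/32}\ge T/(92\sqrt n)$.

Otherwise feed zeros in rounds $t\le T/2$. Afterwards $n/2\le n_t\le n$. Each excursion consists of $64N$ random signs, a return, and enough zeros to make its length $66N$. During the random signs,

$$\mathbb Em_t^2=(1-1/n_t)^2\,\mathbb Em_{t-1}^2+n_t^{-2}\le2/n$$

by induction. By (4), $\mathbb EQ\le\sqrt{2n}$. A return lowers the local regret by at most $Q$, so

$$\mathbb E\,r(I)\ge\sqrt{8N}-\sqrt{2n}\ge\sqrt{2N}.$$

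At least $T/(264N)$ excursions fit. Apply Lemma 3.4 to each realization and take expectations to obtain $\rho_T\ge T/(528\sqrt n)$. □

**Proof of Theorem 4.6.** *Upper bounds.* Here $w_t=1$. For (a), inequality (12) gives $\rho_T\le8\sqrt{T/\kappa}+6/\kappa\le14\sqrt{T/\kappa}$.

For (b), let $Z=(\sum_tg_t^2)^{1/2}$, which we may assume is positive. Let $s\le T$ be the last round with $a_s\le T^{1/4}Z$. Later rounds have $a_j>|z_j|$ and are regular. By Cauchy–Schwarz, $V_j\le2$ and (6),

$$\sum_j|z_j|V_j\le Z\sqrt{2(4\sqrt T+2)}\le\sqrt{12}\,T^{1/4}Z.$$

Since $(\zeta-\mu)_+\le\zeta^2/(4\mu)$,

$$\sum_{j>s}a_j(\zeta_j-\mu_j)_+\le\sum_{j>s}\frac{z_j^2}{4\mu_ja_j}\le\frac{T^{1/4}Z}4.$$

Substituting in (7) gives $R_T\le(2+3\sqrt{12}+\tfrac12)T^{1/4}Z\le13\,T^{1/4}Z$.

*Two facts for the lower bounds.* A single nonzero gradient shows that $\rho_T\ge1/2$ and $A\ge1/2$. Put $L=\lceil4\rho_T\rceil\le6\rho_T$ in (a), and $L=\lceil16A^2\rceil\le20A^2$ in (b).

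First, every push develops a substantial lag. Consider any history that ends with a zero buffer and leaves at least $L$ rounds. Scaling this history toward zero does not change the iterates. Follow it by a push of length $L$ and then by zeros. The regret against $u=0$ tends to $L\bar x_L$, which must be at most $\rho_T$ in (a) and at most $A\sqrt L$ in (b). Thus $\bar x_L\le1/4$. By (3) and $\sum_{j=2}^Lj^{-1/2}<2\sqrt L$, some $\ell<L$ satisfies

$$h:=h_\ell\ge\frac18\sqrt{\frac{\ell+1}L}.\tag{13}$$

Second, the buffer can be emptied at any chosen speed. The quantity $S_t=n_tm_t$ obeys $S_t=c_tS_{t-1}+g_t$ with $c_t=(n_t-1)/n_{t-1}\in[0,1]$. After a push of length $\ell$ it has a value $S\in(0,\ell]$. Feeding $-y$ for $k$ further rounds changes it to $PS-By$, where $P$ is the product of the $k$ coefficients $c_t$ and $B\ge\max\{1,kP\}$. Hence some $y\in[0,\ell/k]$ leaves the buffer at zero after these $k$ rounds.

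*Lower bound in (a).* If $L>T/8$, then $\rho_T\ge T/48\ge\sqrt{T/\kappa}\,/48$. Otherwise feed zeros in rounds $t\le T/2$, and repeat the following excursion while at least $2L$ rounds remain.

Push for $\ell$ rounds as in (13), and empty the buffer in $k=\lceil h/\kappa\rceil$ rounds. The step cap gives $h\le\kappa\ell$, so $k\le\ell$. Let $u$ be the mean of the points played in the last $k$ rounds. These rounds contribute zero regret against $u$, and

$$u\le x_{\ell+1}+\kappa(k-1)/2\le x_{\ell+1}+h/2.$$

The push contributes at least $\ell h/2$. Now multiply the whole excursion by $k/\ell$. The iterates are unchanged, the gradients lie in $[-1,1]$, and

$$r(I)\ge\frac{kh}2\ge\frac{h^2}{2\kappa}\ge\frac{|I|}{256\kappa L}.$$

The excursions cover at least $T/4$ rounds. Lemma 3.4 gives $\rho_T\ge T/(2048\kappa L)$. Hence $\rho_T^2\ge T/(12288\kappa)$, which proves the claim.

*Lower bound in (b).* If $L>T/2$, then $A\ge\sqrt{T/40}$, which suffices. Otherwise repeat the following excursion while at least $L$ rounds remain, and then feed zeros.

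Push for $\ell$ rounds as in (13), empty the buffer in one round, and multiply the excursion by $h/\ell$. Its regret against $u=x_{\ell+1}$ is $h^2$. Its squared gradients sum to at most $2h^2$.

The excursions cover at least $T/2$ rounds, so (13) gives $Y:=\sum_Ih^2\ge T/(128L)$. As in the proof of Lemma 3.4, choose an endpoint and a family of excursions with total regret at least $Y/2$ against it. Scale the other excursions toward zero. The assumed guarantee then gives $Y/2\le A\sqrt{2Y}$. Consequently

$$A^2\ge\frac Y8\ge\frac{T}{20480\,A^2},$$

and so $A\ge T^{1/4}/12$. □
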